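# The worst-case number of iterations for geometric branch-and-bound methods with locally scaled bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Schöbel and Scholz showed that the big cube small cube method in dimension $n$ stops after $O(\varepsilon^{-n/p})$ iterations if its bounding operation has rate of convergence $p$. We lower this exponent for bounding operations whose error on a box is controlled by the $p$-th derivative of the objective on that box, up to a term of order $k>p$. For fixed $n$ and an objective of Hölder smoothness $k$, the number of iterations is then $O(\varepsilon^{-\theta})$ with
$$\theta=\max\{(n-1)/p,\ n/k\}.$$
Nothing is assumed about the minimizers. The hypothesis holds for the general bounding operation of Schöbel and Scholz with suitable constants, and for that operation we prove that $\theta$ is the exact worst-case exponent. It also holds for Taylor forms, for Bernstein bounds of polynomials, and for the $\alpha$BB bound with linearly convergent interval Hessians. We extend the upper bound to the Euclidean Weber problem with weights of both signs, and to smooth constraints which may be violated by $\varepsilon$.

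## 1 Introduction

Geometric branch-and-bound methods minimize a non-convex function by splitting a box and discarding the pieces whose lower bound is large enough. They were developed for planar location problems by Hansen et al. (1985) and Plastria (1992), and carried over to higher dimensions as the ***big cube small cube*** method by Schöbel and Scholz (2010a).

Schöbel and Scholz (2010b) measured the quality of the bounds by a ***rate of convergence*** $p$. Their Theorem 2 bounds the number of iterations for accuracy $\varepsilon$ in dimension $n$ by $O(\varepsilon^{-n/p})$. Their Theorem 10 gives a general bounding operation of any rate $p\ge2$, which minimizes a polynomial of degree $p-1$ on each box. Related high-order enclosures were given by Cornelius and Lohner (1984) and recently by Zhang et al. (2026). Raising $p$ is expensive, since even minimizing a quadratic function over a box is NP-hard when the dimension is part of the input, see Vavasis (1991). It is therefore of interest how much can be achieved with a fixed $p$.

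Better iteration bounds are known for favourable instances. The analyses of the cluster problem by Du and Kearfott (1994), Wechsung et al. (2014) and Kannan and Barton (2017), and the logarithmic bound of Dym and Kovalsky (2019), rely on growth or non-degeneracy conditions at the minimizers. Perevozchikov (1990), Munos (2011) and Bachoc et al. (2021a) bound the work by packing numbers of the sets of nearly optimal points. Bachoc et al. (2021b) treat the approximation of level sets in the same way. An estimate which uses only the rate and these sets cannot give a uniform exponent below $n/p$, not even for polynomials, see Example 1.

Our aim is to lower the exponent without any such condition. Many bounding operations have an error which is small wherever the $p$-th derivative of the objective is small. We call this a ***local rate*** $(p,k)$, where $k>p$ is both the smoothness of the objective and the order of the remaining error. Under this hypothesis, our main result (Theorem 6) bounds the number of iterations by
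$$O(\varepsilon^{-\theta}),\qquad \theta=\max\Big\{\frac{n-1}{p},\ \frac nk\Big\}<\frac np .$$
For $n\ge2$ and $k\ge pn/(n-1)$ a full dimension is saved, and in the plane the exponent is halved. For the general bounding operation we prove a matching lower bound, valid for every rule of splitting into boxes.

The hypothesis is stronger than that of Schöbel and Scholz, and Example 1 shows that some strengthening is necessary. If $k$ is an integer, their operation of order $k$ gives the exponent $n/k$, but it minimizes polynomials of degree $k-1$. Theorem 6 reaches the same exponent with degree $p-1$ as long as $k\le pn/(n-1)$. For infinitely differentiable objectives it improves the exponent at every order $p$. We know of no earlier bound of this kind.

The proof borrows ideas from analysis. Yomdin (1984) showed that a smooth function with a small high derivative has a zero set like that of a polynomial. Batchourine and Fefferman (2007) showed that the $\delta$-neighbourhood of the zeros has volume $O(\delta)$ if the function does not vanish to infinite order. Our Lemma 4 is a variant of these results for the set where a function is small compared with its own derivatives, a comparison also studied by Ghisi and Gobbino (2013). The stopping rule in Theorem 5 is of the Calderón–Zygmund type used by Fefferman and Phong (1978), and the summation over an adaptive partition is in the spirit of Birman and Solomjak (1967). All estimates that we need are proved below.

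Sects. 2 and 3 fix the notation and the algorithm, and Sect. 4 proves the main result. We verify its hypothesis for several known bounds in Sect. 5. Sect. 6 treats the general bounding operation and contains the lower bound. Sect. 7 deals with the Weber problem and with constraints, and Sect. 8 concludes.

## 2 Notations and basic concepts

**Notation 1** All boxes are compact and have sides parallel to the axes. The feasible box $X\subset\mathbb R^n$ has non-empty interior. A box $Y$ has Euclidean diameter $\delta(Y)$, center $c(Y)$, componentwise smallest vertex $\ell(Y)$, and vector of side lengths $h(Y)$.

Halving all sides of a box gives its $2^n$ ***children***. The ***dyadic boxes*** of level $\nu$ are the $2^{n\nu}$ boxes obtained from $X$ by $\nu$ such steps. Two dyadic boxes are nested or have disjoint interiors.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ which depends only on $X$ and on the parameters $p,k,C$ introduced below. Summing over the levels gives
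$$\#\{Y\text{ dyadic}:\ \delta(Y)\ge\eta\}\lesssim\eta^{-n}\qquad(\eta>0).\tag{1}$$

**Notation 2** For a symmetric multilinear form $T$, let $\|T\|$ be its Euclidean operator norm and put $T[v]=T(v,\dots,v)$. The $i$-th derivative $D^if(x)$ is such a form, and
$$\Delta_i(f,Y)=\max_{x\in Y}\|D^if(x)\|.$$
Partial derivatives are written with multi-indices.

**Definition 3** Let $k>1$ be real, $r=\lceil k\rceil-1$ and $M>0$. We write $f\in\mathcal H^k(Y,M)$ if $f$ is $r$ times continuously differentiable on $Y$ and
$$\|D^rf(x)-D^rf(y)\|\le M\|x-y\|^{k-r}\quad\text{for all }x,y\in Y.$$

For integer $k$, every $k$ times continuously differentiable function is in $\mathcal H^k(Y,M)$ for some $M$. If $f\in\mathcal H^k(Y,M)$, then $f(y)$ differs from the Taylor polynomial of degree $r$ at $x$ by at most $M\|y-x\|^k$. Likewise, for $0\le i\le r$,
$$\|D^if(y)-D^if(x)\|\le\sum_{j=i+1}^r\|D^jf(x)\|\,\|y-x\|^{j-i}+M\|y-x\|^{k-i}.\tag{2}$$

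**Definition 4** (Schöbel and Scholz 2010b) A ***bounding operation*** for $f$ assigns to each box $Y\subset X$ a number $LB(Y)\le\min_Yf$ and a point $P(Y)\in Y$. We denote its gap by
$$\Gamma(Y)=f(P(Y))-LB(Y).$$
It has ***rate of convergence*** $p$ if $\Gamma(Y)$ is bounded by a fixed multiple of $\delta(Y)^p$.

A continuous function $m\le f$ on $Y$ ***induces*** the operation $LB(Y)=\min_Ym$ with $P(Y)\in\arg\min_Ym$. Its gap is at most $\max_Y(f-m)$.

## 3 The prototype algorithm

Let $f$ be continuous on $X$ with minimum $f^*$, and let $\varepsilon>0$. We study the algorithm of Schöbel and Scholz (2010b) without any change.

1. Start with the list $\mathcal L=\{X\}$ and $UB=f(P(X))$.
2. Select a box in $\mathcal L$ with smallest lower bound and replace it by its children. For each child $Y$, replace $UB$ by $\min\{UB,f(P(Y))\}$. Then discard every $Y\in\mathcal L$ with $LB(Y)+\varepsilon\ge UB$.
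3. Stop if $\mathcal L$ is empty, and otherwise repeat step 2.

On termination $UB\le f^*+\varepsilon$. The number of iterations, that is, of selected boxes, is denoted by $N(\varepsilon)$.

**Lemma 1** *Every selected box $Y\ne X$ satisfies*
$$\varepsilon<\Gamma(Y)\quad\text{and}\quad 0\le f(P(Y))-f^*\le\Gamma(Y).$$

*Proof* The box survived the preceding discarding step, so $LB(Y)+\varepsilon<UB\le f(P(Y))$. This is the first inequality.

For the second, we show $LB(Y)\le f^*$. If a minimizer lies in a box of the current list, this follows from the selection rule. Otherwise a minimizer lies in a discarded box $Z$. Since $UB$ never increases, $f^*\ge LB(Z)\ge UB-\varepsilon>LB(Y)$. $\square$

## 4 Convergence theory

Fix an integer $p\ge1$, a real number $k>p$ and a constant $C>0$. Then $r=\lceil k\rceil-1\ge p$. For $g\in\mathcal H^k(X,M)$ put
$$e_g(Y)=\Delta_p(g,Y)\,\delta(Y)^p+M\delta(Y)^k,\qquad H_g=\Delta_p(g,X)+M.$$
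These quantities do not change if a constant is added to $g$. Throughout, $\theta=\max\{(n-1)/p,\,n/k\}$.

**Definition 5** A bounding operation for $f\in\mathcal H^k(X,M)$ has ***local rate*** $(p,k)$ with constant $C$ if
$$\Gamma(Y)\le C\,e_f(Y)\quad\text{for all boxes }Y\subset X.$$

Such an operation has rate of convergence $p$. Lemma 1 suggests which boxes have to be counted.

**Definition 6** A dyadic box $Y$ is ***critical*** for $g\in\mathcal H^k(X,M)$ if
$$\varepsilon<C\,e_g(Y)\quad\text{and}\quad\min_Y|g|\le C\,e_g(Y).$$

The function $g$ may change sign here. This will be needed for constraints.

### 4.1 Counting critical boxes

We begin with functions of one variable.

**Lemma 2** *Let $\varphi$ be $j\ge1$ times continuously differentiable on a compact interval $I$, and suppose $\mu\le|\varphi^{(j)}|\le3\mu$ on $I$ for some $\mu>0$. Then for $1\le i\le j$ and $\eta>0$ the set*
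$$\{t\in I:\ |\varphi(t)|\le\eta^i|\varphi^{(i)}(t)|\}$$
*has measure at most $K_j\eta$, where $K_j$ depends only on $j$.*

*Proof* Let $Z$ consist of the endpoints of $I$ and the zeros of $\varphi,\dots,\varphi^{(j-1)}$. By Rolle's theorem, $|Z|\le2+j(j+1)/2$. For $t\in I\setminus Z$ put
$$d(t)=\operatorname{dist}(t,Z),\qquad J_t=[t-d(t)/2,\ t+d(t)/2].$$
None of $\varphi,\dots,\varphi^{(j)}$ vanishes on $J_t$. For $i=j,\dots,1$ we find $\kappa_i>0$, depending only on $j$, such that for all $t\in I\setminus Z$
$$|\varphi^{(i)}(u)|\ge\kappa_i|\varphi^{(i)}(t)|\quad\text{for all }u\in J_t,\tag{3}$$
$$|\varphi^{(i-1)}(t)|\ge\tfrac12\kappa_i\,d(t)\,|\varphi^{(i)}(t)|.\tag{4}$$

For $i=j$, (3) holds with $\kappa_j=1/3$.

Suppose (3) holds for some $i$. The function $|\varphi^{(i-1)}|$ is positive and monotone on $J_t$. Between $t$ and one of the endpoints of $J_t$ it decreases by at least the right-hand side of (4), and it stays positive. This gives (4) for the same $i$.

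Suppose (4) holds for some $i\ge2$. For $u\in J_t$ we have $d(u)\ge d(t)/2$. Applying (4) at $u$ shows that the derivative of $\log|\varphi^{(i-1)}|$ is at most $4/(\kappa_id(t))$ in absolute value on $J_t$. Hence (3) holds for $i-1$ with $\kappa_{i-1}=\exp(-2/\kappa_i)$.

Put $\kappa=\frac12\min_i\kappa_i$. Chaining (4) gives $|\varphi(t)|\ge(\kappa d(t))^i|\varphi^{(i)}(t)|$ for $t\notin Z$. So every point of the set in question is within $\eta/\kappa$ of $Z$, and the measure is at most $2|Z|\eta/\kappa$. $\square$

The next lemma reduces mixed derivatives to derivatives along lines.

**Lemma 3** *There are a finite set $V\subset\mathbb R^n$ of unit vectors and $\gamma\in(0,1]$, depending only on $n$ and $r$, with the following property. For any two symmetric forms $S,T$ of orders between $1$ and $r$, some $v\in V$ satisfies*
$$|S[v]|\ge\gamma\|S\|\quad\text{and}\quad|T[v]|\ge\gamma\|T\|.$$

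*Proof* Let $V$ consist of the normalized points of the grid $\{1,\dots,2r+1\}^n$. It suffices to treat $\|S\|=\|T\|=1$. Then $S[v]T[v]$ is a non-zero homogeneous polynomial of degree at most $2r$. It cannot vanish on the whole grid, so $\max_{v\in V}|S[v]T[v]|>0$.

By compactness this maximum is at least some $\gamma>0$, uniformly in $S$, $T$ and their orders. Both factors have absolute value at most $1$, so at a maximizing $v$ both have absolute value at least $\gamma$. $\square$

If one derivative is nearly constant on a box, the critical boxes inside it are no more numerous than the boxes along a hypersurface.

**Lemma 4** *Let $g\in\mathcal H^k(X,M)$, let $Q$ be a dyadic box, and let $p\le j\le r$. Suppose that a symmetric form $T$ of order $j$ satisfies*
$$M\delta(Q)^{k-j}\le\|T\|\quad\text{and}\quad\|D^jg(x)-T\|\le\tfrac\gamma2\|T\|\ \text{ for all }x\in Q.\tag{5}$$
*Then for each $\nu\ge0$ the number of critical boxes $Y\subset Q$ with $\delta(Y)=2^{-\nu}\delta(Q)$ is $\lesssim2^{\nu(n-1)}$.*

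*Proof* Put $\lambda=\|T\|>0$ and $\delta=2^{-\nu}\delta(Q)$. On $Q$ we have $\lambda/2\le\|D^jg\|\le3\lambda/2$. Let $Y$ be one of the boxes to be counted, let $x\in Y$ be arbitrary, and set
$$\sigma=\sum_{i=1}^j\delta^i\|D^ig(x)\|.$$
Since $\Delta_j(g,Y)\le3\|D^jg(x)\|$, Taylor's formula at $x$ with remainder of order $j$ gives
$$|g(y)-g(x)|\le3\sigma\quad\text{and}\quad\delta^p\|D^pg(y)\|\le3\sigma\qquad(y\in Y).$$
Moreover $M\delta^k\le\lambda\delta^j\le2\sigma$ by (5). Thus $e_g(Y)\le5\sigma$. As $Y$ is critical, $|g(x)|\le(3+5C)\sigma$.

Choose an index $i$ giving the largest term of $\sigma$, and apply Lemma 3 to $D^ig(x)$ and $T$. With $\Lambda=r(3+5C)/\gamma\ge1$, we obtain $v\in V$ such that $|T[v]|\ge\gamma\lambda$ and $x$ belongs to the compact set
$$E_{i,v}=\{y\in Q:\ |g(y)|\le(\Lambda\delta)^i\,|D^ig(y)[v]|\}.$$
So the boxes to be counted are contained in the union of the sets $E_{i,v}$ with $1\le i\le j$, $v\in V$ and $|T[v]|\ge\gamma\lambda$.

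Fix such $i$ and $v$, and let $\varphi$ be the restriction of $g$ to a segment in which a line of direction $v$ meets $Q$. By (5),
$$|\varphi^{(j)}-T[v]|\le\gamma\lambda/2\le|T[v]|/2.$$
Lemma 2 applies with $\mu=|T[v]|/2$, so $E_{i,v}$ meets the line in a set of measure $\lesssim\delta$. Fubini's theorem gives $\operatorname{vol}(E_{i,v})\lesssim\delta\,\delta(Q)^{n-1}$.

The boxes have disjoint interiors, and each has volume $\operatorname{vol}(X)(\delta/\delta(X))^n$. Their number is therefore $\lesssim(\delta(Q)/\delta)^{n-1}$. $\square$

**Theorem 5** *For every $g\in\mathcal H^k(X,M)$ and every $\varepsilon>0$, the number of critical boxes is $\lesssim(H_g/\varepsilon)^\theta$.*

*Proof* Put $B=(2(r+1)/\gamma)^{1/(k-r)}>1$. Call a dyadic box $Q$ with center $c$ and diameter $d$ *regular* if
$$\max_{p\le i\le r}(Bd)^i\|D^ig(c)\|\ge M(Bd)^k.\tag{6}$$

*Step 1: Lemma 4 applies to every regular box.* Let $j$ attain the maximum in (6) and put $T=D^jg(c)$. Since $0<k-r\le1$, we have
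$$d^{i-j}\|D^ig(c)\|\le B^{j-i}\|T\|\le B^{r-k}\|T\|\qquad(j<i\le r),$$
$$Md^{k-j}\le B^{j-k}\|T\|\le B^{r-k}\|T\|.$$
The second line gives the first part of (5). By (2), for $x\in Q$,
$$\|D^jg(x)-T\|\le(r+1)B^{r-k}\|T\|=\tfrac\gamma2\|T\|,$$
which is the second part.

*Step 2: critical boxes which are not regular.* If $Y$ is not regular, then $\|D^ig(c(Y))\|<M(B\delta(Y))^{k-i}$ for $p\le i\le r$. Hence (2) yields
$$\Delta_p(g,Y)\lesssim M\delta(Y)^{k-p}.\tag{7}$$
If $Y$ is also critical, then $\varepsilon\lesssim M\delta(Y)^k$. By (1), the number of such boxes is $\lesssim(H_g/\varepsilon)^{n/k}$. If there is one at all, then $\varepsilon\lesssim H_g$. Since $n/k\le\theta$, their number is $\lesssim(H_g/\varepsilon)^\theta$.

*Step 3: critical boxes which are regular.* Each of them lies in a regular box $Q$ which is maximal under inclusion. The maximal regular boxes have disjoint interiors, and each satisfies
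$$\Delta_p(g,Q)\lesssim H_g\,\delta(Q)^{k-p}.$$
For $Q=X$ this holds by the definition of $H_g$. Otherwise it follows from (7) for the parent of $Q$.

A dyadic box $Y\subset Q$ with $\delta(Y)=2^{-\nu}\delta(Q)$ consequently has $e_g(Y)\lesssim H_g\delta(Q)^k2^{-\nu p}$. It can be critical only if
$$2^{\nu p}\lesssim H_g\,\delta(Q)^k/\varepsilon.$$
Sum the bound of Lemma 4 over these $\nu$. Since $n-1\le p\theta$ and $\theta>0$, the number of critical boxes in $Q$ is
$$\lesssim\sum_\nu2^{\nu p\theta}\lesssim(H_g/\varepsilon)^\theta\,\delta(Q)^{k\theta}\lesssim(H_g/\varepsilon)^\theta\operatorname{vol}(Q).$$
The last inequality uses $k\theta\ge n$. The volumes of the maximal regular boxes add up to at most $\operatorname{vol}(X)$, which completes the proof. $\square$

### 4.2 The number of iterations

We can now state the main result.

**Theorem 6** *Let $p\ge1$ be an integer, $k>p$ and $f\in\mathcal H^k(X,M)$. Suppose that the bounding operation has local rate $(p,k)$ with constant $C$. Then for all $\varepsilon>0$*
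$$N(\varepsilon)\le1+K\left(\frac{\Delta_p(f,X)+M}{\varepsilon}\right)^{\max\left\{\frac{n-1}p,\ \frac nk\right\}},$$
*where $K$ depends only on $X$, $p$, $k$ and $C$.*

*Proof* By Lemma 1 and Definition 5, every selected box other than $X$ is critical for $g=f-f^*$. No box is selected twice, so Theorem 5 gives the bound. $\square$

**Corollary 7** *If in addition $n\ge2$ and $k\ge pn/(n-1)$, then $N(\varepsilon)=O(\varepsilon^{-(n-1)/p})$.*

*Proof* In this range $n/k\le(n-1)/p$. $\square$

No logarithmic factor appears, even at $k=pn/(n-1)$. For $n\ge p+1$, one additional derivative already saves the full dimension. Table 1 gives some values.

**Table 1** Exponent of $1/\varepsilon$ in the bound on the number of iterations

| $n$ | $p$ | Rate $p$ only | Local rate $(p,p+1)$ | Local rate $(p,2p)$ |
|---|---|---|---|---|
| 2 | 2 | 1 | 2/3 | 1/2 |
| 2 | 3 | 2/3 | 1/2 | 1/3 |
| 3 | 2 | 3/2 | 1 | 1 |
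| 3 | 3 | 1 | 3/4 | 2/3 |

Smoothness of $f$ does not help if only the ordinary rate is known.

*Example 1* Let $X=[0,1]^n$ and $f(x)=x_1^q$ for a positive integer $q$. Take $LB(Y)=\min_Yf-\delta(Y)^p$ and $P(Y)\in\arg\min_Yf$. This operation has rate $p$.

For small $\varepsilon$, consider the level whose diameter satisfies $2\varepsilon<\delta^p\le2^{p+1}\varepsilon$. A box of this level which meets $\{x_1\le\varepsilon^{1/q}\}$ has $LB<-\varepsilon$, and so do its ancestors. Since $UB\ge0$, all these boxes are selected. They cover a volume of at least $\varepsilon^{1/q}$, so
$$N(\varepsilon)=\Omega(\varepsilon^{1/q-n/p}).$$
As $q$ grows, the exponent of $1/\varepsilon$ approaches $n/p$.

With only the $p$ derivatives assumed in Theorem 10 of Schöbel and Scholz (2010b), local scaling still gives a strict improvement for each fixed objective.

**Theorem 8** *Let $f$ be $p$ times continuously differentiable on $X$. Suppose that*
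$$\Gamma(Y)\le\big(C\Delta_p(f,Y)+\omega(\delta(Y))\big)\,\delta(Y)^p$$
*for all boxes $Y\subset X$, where $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$. Then $N(\varepsilon)=o(\varepsilon^{-n/p})$.*

*Proof* There is a constant $C'$ with $\Gamma(Y)\le C'\delta(Y)^p$. The gradient of a continuously differentiable function vanishes almost everywhere on each of its level sets. Applying this successively to $f$ and its partial derivatives shows that $D^pf=0$ almost everywhere on $\{f=f^*\}$.

Fix $\sigma>0$. As $\tau\downarrow0$, the sets
$$E_\tau=\{x\in X:\ f(x)-f^*\le\tau,\ \|D^pf(x)\|\ge\sigma-\tau\}$$
decrease to a null set. Choose $\tau>0$ with $\operatorname{vol}(E_\tau)\le\sigma^{n/p}$. By Lemma 1 and uniform continuity, there is $\delta_0>0$, independent of $\varepsilon$, such that $\omega\le\sigma$ on $(0,\delta_0]$ and every selected box $Y\neq X$ with $\delta(Y)\le\delta_0$ and $\Delta_p(f,Y)\ge\sigma$ lies in $E_\tau$.

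Consider the selected boxes $Y\ne X$ with $\delta(Y)\le\delta_0$.

- Those with $\Delta_p(f,Y)<\sigma$ satisfy $\varepsilon<(C+1)\sigma\delta(Y)^p$. By (1) there are $O((\sigma/\varepsilon)^{n/p})$ of them.
- The others lie in $E_\tau$, so there are $O(\sigma^{n/p}\delta^{-n})$ of diameter $\delta$. Only diameters with $C'\delta^p>\varepsilon$ occur, and their total is again $O((\sigma/\varepsilon)^{n/p})$.

The implied constants do not depend on $\sigma$ or $\varepsilon$. The number of larger boxes is bounded independently of $\varepsilon$. Hence $\limsup_{\varepsilon\to0}\varepsilon^{n/p}N(\varepsilon)=O(\sigma^{n/p})$, and $\sigma$ was arbitrary. $\square$

## 5 Discussion of known bounds

In this section $c$, $\ell$, $h$ and $\delta$ refer to the box $Y$ under consideration.

### 5.1 The $\alpha$BB bounding operation

Let intervals $[G^-_{ij},G^+_{ij}]$ enclose the entries of the Hessian of $f$ on $Y$. The Gerschgorin version of the $\alpha$BB bound of Adjiman et al. (1998) is induced by the convex function
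$$m(x)=f(x)-\sum_{i=1}^n\alpha_i(x_i-\ell_i)(\ell_i+h_i-x_i),$$
where
$$\alpha_i=\tfrac12\max\Big\{0,\ -G^-_{ii}+\sum_{j\ne i}\max\{|G^-_{ij}|,|G^+_{ij}|\}\Big\}.$$

**Theorem 9** *Let $f\in\mathcal H^3(X,M)$, and suppose that the enclosures are computed for each box and have width at most $M\delta(Y)$. Then this operation has local rate $(2,3)$. Hence $N(\varepsilon)=O(\varepsilon^{-2/3})$ for $n=2$, and $N(\varepsilon)=O(\varepsilon^{-(n-1)/2})$ for $n\ge3$.*

*Proof* We have $|G^\pm_{ij}|\le\Delta_2(f,Y)+M\delta$, so $\alpha_i\le\frac n2(\Delta_2(f,Y)+M\delta)$. Therefore
$$0\le f-m\le\tfrac14\delta^2\max_i\alpha_i\le\tfrac n8\,e_f(Y),$$
and Theorem 6 applies. $\square$

Since $M$ may be enlarged, any interval Hessian of width $O(\delta(Y))$ is allowed.

### 5.2 The Bernstein bounding operation

Let $f$ be a polynomial of degree at most $d\ge1$ in each variable. Denote its Bernstein coefficients on $Y$ by $b_I(f)$, $I\in\{0,\dots,d\}^n$, and let $\xi_I$ be the point with coordinates $\ell_i+h_iI_i/d$. The smallest coefficient is a lower bound for $f$ on $Y$, see Garloff (1986). We take it as $LB(Y)$ and the corresponding $\xi_I$ as $P(Y)$.

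**Theorem 10** *The Bernstein bounding operation has local rate $(2,k)$ for every $k>2$. For each polynomial in $n\ge2$ variables it needs $O(\varepsilon^{-(n-1)/2})$ iterations.*

*Proof* On polynomials $q$ of degree at most $d$ in each variable, the linear functional $q\mapsto q(\xi_I)-b_I(q)$ vanishes on affine functions. Rescaling $Y$ to the unit cube shows that it is bounded by $K\max_Y|q|$, with $K$ depending only on $n$ and $d$. Applying it to $f$ minus its linearization at $c$ gives $\Gamma(Y)\le K\Delta_2(f,Y)\delta^2$. Now use Corollary 7 with $k=4$. $\square$

### 5.3 Taylor forms

A Taylor form keeps the terms of low degree and estimates the others by their absolute values, see Ratschek and Rokne (1984) and Zhang et al. (2026). Let $g\in\mathcal H^k(Y,M)$ and $1\le q\le r$, and let $(x,z)$ be either $(c,h/2)$ or $(\ell,h)$. Put
$$R=\sum_{q\le|\beta|\le r}\frac{|\partial^\beta g(x)|}{\beta!}\,z^\beta+M\delta^k.$$

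**Lemma 11** *On $Y$, the function $g$ differs by at most $R$ from its Taylor polynomial of degree $q-1$ at $x$. Moreover*
$$R\le K\big(\Delta_q(g,Y)\delta^q+M\delta^k\big),$$
*where $K$ depends only on $n$ and $r$.*

*Proof* The first claim follows from the Taylor expansion of degree $r$, because $|y_i-x_i|\le z_i$ for $y\in Y$.

Let $\tau$ be the difference of the Taylor polynomials of degrees $r$ and $q-1$. Comparing both with $g$ gives $|\tau|\le\Delta_q(g,Y)\delta^q+M\delta^k$ on $Y$. The polynomial
$$u\mapsto\tau(x_1+z_1u_1,\dots,x_n+z_nu_n)$$
obeys the same bound on $[0,1]^n$. The absolute values of its coefficients add up to $R-M\delta^k$. The second claim follows since all norms on the polynomials of degree at most $r$ are equivalent. $\square$

**Theorem 12** *Let $k>p$ and $f\in\mathcal H^k(X,M)$. Let $m$ be the Taylor polynomial of $f$ of degree $p-1$ at $c$, minus the number $R$ formed with $g=f$, $q=p$ and $(x,z)=(c,h/2)$. Then $m$ induces a bounding operation of local rate $(p,k)$.*

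*Proof* By Lemma 11, $0\le f-m\le2R\le2K\,e_f(Y)$ on $Y$. $\square$

For $p=2$ the function $m$ is affine, and its minimizer is read off from the signs of the gradient. For $f\in\mathcal H^4(X,M)$ in the plane, this closed-form bound needs $O(\varepsilon^{-1/2})$ iterations. That is the order which the rate alone guarantees for $p=4$. It is also the optimal worst-case order for deterministic methods based on point evaluations in this smoothness class, see Nemirovski and Yudin (1983) and Novak (1988).

## 6 General bounding operation

Let $p\ge2$. Given constants $L_\alpha(Y)\le\min_Y\partial^\alpha f$ for $|\alpha|=p-1$, the general bounding operation of Schöbel and Scholz (2010b) is induced by
$$m(x)=\sum_{|\alpha|\le p-2}\frac{\partial^\alpha f(\ell)}{\alpha!}(x-\ell)^\alpha+\sum_{|\alpha|=p-1}\frac{L_\alpha(Y)}{\alpha!}(x-\ell)^\alpha.\tag{8}$$
Their Theorem 10 takes the constants from bounding operations of rate one. More accurate constants leave the degree of $m$ unchanged, but they yield a local rate.

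### 6.1 The local rate

**Theorem 13** *Let $k>p\ge2$ and $f\in\mathcal H^k(X,M)$. Suppose that there is $D\ge0$ with*
$$\min_Y\partial^\alpha f-L_\alpha(Y)\le D\big(\Delta_p(f,Y)\delta(Y)+M\delta(Y)^{k-p+1}\big)\tag{9}$$
*for all boxes $Y\subset X$ and all $|\alpha|=p-1$. Then*
$$0\le f-m\le(D+1)n^{p-1}e_f(Y)\quad\text{on }Y,$$
*so the general bounding operation has local rate $(p,k)$. Condition (9) holds in each of the following cases.*

*(i) $L_\alpha(Y)=\min_Y\partial^\alpha f$.*

*(ii) $k=p+1$, and the $L_\alpha(Y)$ come from bounding operations of rate two.*

*(iii) The constants are given by*
$$L_\alpha(Y)=\partial^\alpha f(\ell)-\sum_{1\le|\beta|\le r-p+1}\frac{|\partial^{\alpha+\beta}f(\ell)|}{\beta!}\,h^\beta-M\delta(Y)^{k-p+1}.$$

*In case (iii), $D$ depends only on $n$, $p$ and $k$.*

*Proof* For each $x\in Y$, Taylor's formula gives $\xi\in Y$ with
$$f(x)-m(x)=\sum_{|\alpha|=p-1}\big(\partial^\alpha f(\xi)-L_\alpha(Y)\big)\frac{(x-\ell)^\alpha}{\alpha!}.$$
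All terms are non-negative. We have $\partial^\alpha f(\xi)-\min_Y\partial^\alpha f\le\Delta_p(f,Y)\delta(Y)$, and by the multinomial theorem
$$\sum_{|\alpha|=p-1}\frac{(x-\ell)^\alpha}{\alpha!}\le(n\,\delta(Y))^{p-1}.$$
Together with (9), this proves the estimate.

In case (i) the left-hand side of (9) is zero, and in case (ii) it is $O(\delta(Y)^2)$. In case (iii), apply Lemma 11 with $q=1$ and $(x,z)=(\ell,h)$ to $\partial^\alpha f\in\mathcal H^{k-p+1}(Y,M)$. It shows both that $L_\alpha(Y)$ is a lower bound and that (9) holds. $\square$

The proof uses $M$ only as a Hölder constant on $Y$, so $M$ may vary with the box. For a function which is merely $p$ times continuously differentiable, the same calculation shows that choice (i) satisfies the hypothesis of Theorem 8.

### 6.2 Sharpness of the exponent

Neither better constants nor a better splitting rule can lower the exponent $\theta$.

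**Theorem 14** *Let $X=[0,1]^n$ and $k>p\ge2$. Consider the general bounding operation with arbitrary valid constants $L_\alpha(Y)$. Allow the algorithm to select boxes in any order and to split each into at most $2^n$ arbitrary boxes.*

*(a) There is an analytic function, independent of $\varepsilon$, on which it needs $\Omega(\varepsilon^{-(n-1)/p})$ iterations.*

*(b) For every small $\varepsilon$ there is $f\in\mathcal H^k(X,1)$ with $\Delta_p(f,X)\le1$ on which it needs $\Omega(\varepsilon^{-n/k})$ iterations.*

*The implied constants depend only on $n$, $p$ and $k$.*

*Proof* Put $u(x)=x_1+\dots+x_n-n/2$. In both parts we take $f=\varphi\circ u$ with $\varphi\ge0$ and $\varphi(0)=0$. Then $UB\ge0$, so every discarded box $Y$ has $LB(Y)\ge-\varepsilon$. The discarded boxes cover $X$, and after $N$ iterations there are at most $2^nN$ of them.

Let $Y$ be discarded, and write $u(Y)=[a,b]$, so that $a=u(\ell)$. Put $L=\min_{[a,b]}\varphi^{(p-1)}$. All constants satisfy $L_\alpha(Y)\le L$. For $x\in Y$ and $z=u(x)$, the multinomial theorem and (8) give
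$$m(x)\le\sum_{i=0}^{p-2}\frac{\varphi^{(i)}(a)}{i!}(z-a)^i+\frac{L}{(p-1)!}(z-a)^{p-1}.$$
Use $m(x)\ge-\varepsilon$ and Taylor's formula with integral remainder. For every zero $z\in[a,b]$ of $\varphi$ we obtain
$$\int_a^z\big(\varphi^{(p-1)}(t)-L\big)\frac{(z-t)^{p-2}}{(p-2)!}\,dt\le\varepsilon.\tag{10}$$
The integrand is non-negative.

(a) The claim is trivial for $n=1$, so let $n\ge2$. Take $\varphi(t)=e^t-1-t$. Then $\varphi^{(p)}\ge e^{-n/2}$ on $u(X)$, and $L=\varphi^{(p-1)}(a)$. If $Y$ meets the hyperplane $\{u=0\}$, then (10) with $z=0$ gives
$$e^{-n/2}|a|^p/p!\le\varepsilon.$$
A point of $Y$ on this hyperplane satisfies $x\ge\ell$ and $\sum_i(x_i-\ell_i)=|a|$, so it is within $|a|$ of $\ell$. Each discarded box thus covers an $(n-1)$-dimensional volume $O(\varepsilon^{(n-1)/p})$ of the hyperplane. The section $X\cap\{u=0\}$ has positive $(n-1)$-dimensional volume, and (a) follows.

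(b) Let $\psi(t)=1-\cos t$ and
$$\varphi(t)=\kappa\rho^k\psi(t/\rho),\qquad\kappa=\tfrac12n^{-(r+1)/2},\qquad0<\rho\le1.$$
Then $\|D^if\|\le\kappa n^{i/2}\rho^{k-i}$ for $i\ge1$, and in particular $\Delta_p(f,X)\le1$. Using $i=r+1$ for $\|x-y\|\le\rho$ and $i=r$ for $\|x-y\|>\rho$ shows that $f\in\mathcal H^k(X,1)$.

Suppose $b-a\ge4\pi\rho$. Then $L=-\kappa\rho^{k-p+1}$, and $\varphi$ has a zero $z\in[a+2\pi\rho,b]$. Restricting the integral in (10) to $[z-2\pi\rho,z]$ gives $\kappa c_p\rho^k\le\varepsilon$, where
$$c_p=\int_0^{2\pi}\big(1+\psi^{(p-1)}(-t)\big)\frac{t^{p-2}}{(p-2)!}\,dt>0.$$
Choose $\rho$ so that $\kappa c_p\rho^k=2\varepsilon$. Then this case is impossible, and the side lengths of every discarded box add up to $b-a<4\pi\rho$. At least $(4\pi\rho)^{-n}=\Omega(\varepsilon^{-n/k})$ such boxes are needed to cover $X$. $\square$

A fixed positive multiple of the function in (a) also lies in the class of (b). With constants (i) or (iii), the worst-case number of iterations over this class is therefore exactly $\Theta(\varepsilon^{-\theta})$.

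## 7 Location problems and constraints

### 7.1 The Weber problem

The test problem of Schöbel and Scholz (2010b) is
$$f(x)=\sum_{i=1}^sw_i\|x-a_i\|$$
with weights of both signs. If demand points lie in $X$, their theorems for smooth functions do not apply. Their result for the location bounding operation gives rate one, and hence $O(\varepsilon^{-n})$ iterations.

Let $n,p\ge2$ and $k=2p$, so that $\theta=(n-1)/p$. Put $W=\sum_i|w_i|>0$. Let $d(Y)$ be the distance from $Y$ to the nearest demand point. By homogeneity of the norm, there is $c_0=c_0(n,p)$ such that
$$\Delta_i(f,Y)\le c_0W\,d(Y)^{1-i}\qquad(1\le i\le k,\ d(Y)>0).\tag{11}$$

Call $Y$ *far* if $d(Y)\ge\delta(Y)$. On a far box we use the general bounding operation with constants (iii) and
$$M=M(Y)=c_0W\,d(Y)^{1-k}.$$
On all other boxes we use $P(Y)=c(Y)$ and $LB(Y)=f(c(Y))-W\delta(Y)$.

**Theorem 15** *With this bounding operation, for all demand points and weights,*
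$$N(\varepsilon)\le1+Ks\,(W/\varepsilon)^{(n-1)/p},$$
*where $K$ depends only on $X$ and $p$.*

*Proof* A box which is not far lies within $2\delta(Y)$ of a demand point, so there are $\lesssim s$ such boxes on each level. If one of them other than $X$ is selected, then $W\delta(Y)>\varepsilon$ by Lemma 1. The number of levels with this property is $\lesssim(W/\varepsilon)^\theta$.

Every far dyadic box lies in a maximal one, $Q$. Either $Q=X$ or the parent of $Q$ is not far, so there are $\lesssim s$ maximal far boxes on each level.

Let $Q$ have level $\nu$, let $t=2^{-\nu}$, and let $\Phi:X\to Q$ be the affine bijection with linear part $t$ times the identity. Put
$$g=f\circ\Phi-f^*,\qquad M_g=t^kc_0W\delta(Q)^{1-k}.$$
By (11), $g\in\mathcal H^k(X,M_g)$ and $H_g\lesssim Wt$.

For a dyadic box $Y=\Phi(Y')\subset Q$ we have $d(Y)\ge\delta(Q)$. Hence $Y$ is far, and Theorem 13 gives
$$\Gamma(Y)\le C\big(\Delta_p(f,Y)\delta(Y)^p+M(Y)\delta(Y)^k\big)\le C\,e_g(Y'),$$
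with $C$ depending only on $n$ and $p$. If $Y\ne X$ is selected, then $Y'$ is critical for $g$ by Lemma 1. By Theorem 5, the number of such boxes in $Q$ is $\lesssim(W/\varepsilon)^\theta2^{-\nu\theta}$. Summing over the maximal far boxes and the levels proves the claim. $\square$

In the plane, this gives $O(\varepsilon^{-1/2})$ iterations with affine lower bounding functions and $O(\varepsilon^{-1/3})$ with quadratic ones.

### 7.2 Constrained problems

Consider
$$\min\{f_0(x):\ x\in X,\ f_i(x)\le0\text{ for }i=1,\dots,s\},$$
where $f_i\in\mathcal H^k(X,M_i)$ for $i=0,\dots,s$. Suppose that on each box $Y$ we have continuous functions $m_i$ with
$$0\le f_i-m_i\le C\,e_{f_i}(Y)\qquad(i=0,\dots,s).\tag{12}$$
The functions of Theorems 9, 12 and 13 have this property. Call a point *$\varepsilon$-feasible* if it satisfies $f_i\le\varepsilon$ for all $i\ge1$. We adapt the algorithm as follows.

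- $P(Y)$ minimizes $m_0$ over $\{x\in Y:\ m_i(x)\le0,\ i\ge1\}$. If this set is empty, then $LB(Y)=\infty$.
- Otherwise $LB(Y)$ is the maximum of $m_0(P(Y))$ and the lower bound of the parent of $Y$, if there is one.
- $UB$ starts at $\infty$ and is updated only at $\varepsilon$-feasible points $P(Y)$.

Boxes with $LB(Y)=\infty$ are always discarded.

**Theorem 16** *Under (12), the algorithm stops after at most*
$$1+K\sum_{i=0}^s(H_{f_i}/\varepsilon)^\theta$$
*iterations, where $K$ depends only on $X$, $p$, $k$ and $C$. If it stops with $UB=\infty$, the problem is infeasible. Otherwise it has found an $\varepsilon$-feasible point whose value $UB$ satisfies $UB\le f_0(x)+\varepsilon$ for all feasible $x$.*

*Proof* The number $LB(Y)$ is a lower bound for $f_0$ on the feasible points of $Y$. The claims about the output therefore follow from the discarding rule.

Let $Y\ne X$ be selected. If $P(Y)$ is not $\varepsilon$-feasible, then for some $i\ge1$
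$$m_i(P(Y))\le0<\varepsilon<f_i(P(Y)).$$
By (12), $Y$ is critical for $f_i$.

Let $\mathcal S$ be the family of the remaining selected boxes other than $X$. Each $Y\in\mathcal S$ satisfies $LB(Y)+\varepsilon<f_0(P(Y))$, as in Lemma 1. We claim that
$$LB(Y')\le f_0(P(Y))\quad\text{for all }Y,Y'\in\mathcal S.$$
If $Y$ was generated before $Y'$ was selected, then at that selection $LB(Y')<UB\le f_0(P(Y))$. Otherwise the list at that moment contained an ancestor $Z$ of $Y$, and
$$LB(Y')\le LB(Z)\le LB(Y)<f_0(P(Y)).$$

If $\mathcal S$ is non-empty, it follows that $t=\sup_{Y'\in\mathcal S}LB(Y')$ is finite. Every $Y\in\mathcal S$ then satisfies
$$m_0(P(Y))\le t\le f_0(P(Y))\quad\text{and}\quad f_0(P(Y))-m_0(P(Y))>\varepsilon.$$
By (12), $Y$ is critical for $f_0-t$. Applying Theorem 5 to $f_0-t,f_1,\dots,f_s$ gives the bound. $\square$

No constraint qualification is required, and an equation may be written as two inequalities.

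## 8 Conclusions

The rate of convergence alone gives the exponent $n/p$ for the number of iterations. If the objective has smoothness $k>p$ and the bounds have local rate $(p,k)$, the exponent drops to $\max\{(n-1)/p,\,n/k\}$, however degenerate the minimizers are. For the general bounding operation with suitable constants, this is the exact worst-case exponent. The counting argument also covers the Weber problem and smooth constraints with a feasibility tolerance.

Our results concern the dependence on $\varepsilon$ for fixed $n$, $p$ and $k$. The constants in the proof are large, and we have made no numerical comparison. Realistic constants are one topic for further work. Another is the worst case for simplices or other cells which can follow a curved set of minimizers, since Theorem 14 applies only to boxes with sides parallel to the axes.
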